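# Adaptive Sampling Is Active Learning Plus Monte Carlo, at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the bias of an arbitrary boolean function to accuracy $\epsilon$ with confidence $1-\delta$ takes $\Theta(\epsilon^{-2}\ln(1/\delta))$ label queries. We ask what it takes when the function belongs to a known class $F$. An active learner for $F$ gives two strategies. One can learn the target to error $\epsilon$. Or one can learn it to a larger error $r$ and estimate the remainder from $O(r\epsilon^{-2}\ln(1/\delta))$ random labels.

We show that in the distribution-free pool-based model the better of these strategies is optimal, up to a constant factor in the accuracy and a factor $O(\ln^2(1/\epsilon))$ in the number of labels. Neither factor depends on $F$ or on $\delta$. Consequently, for every class, confidence $1-\delta$ costs about as much as dividing $\epsilon$ by $\sqrt{\ln(1/\delta)}$, apart from an additive $\epsilon^{-1}\ln(1/\delta)$. We also show that allowing targets at distance $\beta$ from $F$ adds about $\beta\epsilon^{-2}\ln(1/\delta)$ labels. The main tool is a small ball version of Sudakov's minoration.

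## 1 Introduction

An adaptive sampler queries an unknown boolean function at points of its choice and estimates the function's bias, that is, the probability that it equals 1. An active learner has the same access but must approximate the function itself. Canetti, Even, and Goldreich [1] showed that sampling an unrestricted function requires $\Omega(\epsilon^{-2}\ln(1/\delta))$ queries. Kääriäinen [2] built his lower bound for non-realizable active learning on their proof. He observed that a learner immediately gives a sampler, whereas no reduction in the opposite direction is apparent, and he worked around this for the one family of targets he needed.

We study the missing direction for an arbitrary class $F$. Let $S(\epsilon,\delta)$ and $N(\epsilon,\delta)$ be the optimal expected numbers of labels for sampling and for learning targets in $F$. These can be far apart, because a rough approximation of the target already reduces the variance of a Monte Carlo estimate. Our question is whether this is the only way in which a sampler can beat a learner.

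We show that it is. For every class,

$$S(\epsilon,\delta)\;\approx\;\min\Big\{N(\epsilon,\delta),\ \inf_{\epsilon\le r\le 1}\Big(N(r,\tfrac16)+\frac{r}{\epsilon^2}\ln\frac1\delta\Big)\Big\},$$

in the sense made precise in Theorems 1 and 2. The choice $r=1$ corresponds to the bound of [1]. The main difficulty is the factor $\ln(1/\delta)$. A bound on the sampler's variance cannot detect it. We must show that a sampler with $q$ queries that very rarely fails gives a learner with error about $q\epsilon^2/\ln(1/\delta)$, rather than $q\epsilon^2$. In other words, we must convert confidence into accuracy.

The upper bound is the classical method of control variates; see [3]. This method is known to be optimal for particular classes of smooth functions. The closest result of that kind is by Kunsch and Rudolf [4], who determine the dependence on $\delta$ for Sobolev classes; see also Blanchet et al. [5]. Their lower bounds use sums of disjoint bumps with freely chosen coefficients, which a general class need not contain. Learned predictors are used to save labels in mean estimation in [6, 7]. Yan and Zhang [8] study a related auditing problem under a fixed distribution and find the optimal deterministic algorithm. Hanneke and Yang [9] bound the minimax label complexity of learning in terms of the star number and the VC dimension. None of these works gives a matching lower bound for randomized sampling of an arbitrary class.

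Section 2 fixes the model, and Section 3 turns learners into samplers. Section 4 proves the converse and extends the result to non-realizable targets. Section 5 lists what remains open.

## 2 Learning Model

Let $F$ be a class of at least two functions $\mathcal X\to\{0,1\}$. A *pool* is a finitely supported probability distribution $P$ on $\mathcal X$. An algorithm knows $F$ and $P$, may be randomized, and adaptively queries a target $g$ at points in the support of $P$. Computation is free.

A sampler is *$(\epsilon,\delta)$-successful* on $g$ if its output is within $\epsilon$ of $P(g=1)$ with probability at least $1-\delta$. A learner is $(\epsilon,\delta)$-successful on $g$ if, with probability at least $1-\delta$, it outputs a classifier $h$ with error $P(h\ne g)\le\epsilon$. We do not require $h\in F$.

As in [2], we count the expected number of queries. Let $S(\epsilon,\delta)$ be the smallest $q$ such that every pool has a sampler that, on every $g\in F$, is $(\epsilon,\delta)$-successful and makes at most $q$ queries in expectation. Define $N(\epsilon,\delta)$ in the same way for learners. Define $S_\beta(\epsilon,\delta)$ like $S(\epsilon,\delta)$, but for all targets *within $\beta$ of $F$*, meaning that $P(g\neq f)\le\beta$ for some $f\in F$.

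Throughout, $0<\epsilon\le1/8$ and $0<\delta\le 1/6$, and all implicit constants are absolute. We write

$$\ell=\ln\frac1\epsilon,\qquad L=\ln\frac1\delta,\qquad T(\epsilon,\delta)=\inf_{\epsilon\le r\le1}\Big(N(r,\tfrac16)+\frac{rL}{\epsilon^2}\Big).$$

We will use three simple facts.

First, $S(\epsilon,\delta)\ge 2/3$. Indeed, if the pool is a single point on which $F$ disagrees, the sampler can omit the query with probability at most $2\delta$.

Second, the median of an odd number $t$ of runs fails with probability at most $(4\delta)^{t/2}\le\delta^{t/9}$. Hence, for $\delta'\le\delta$,

$$S(\epsilon,\delta')\le\big(9\ln(1/\delta')/L+2\big)\,S(\epsilon,\delta).\tag{1}$$

Third, a sampler can test a classifier $h$, since

$$P(h\ne g)=P(h=0)P(g=1\mid h=0)+P(h=1)P(g=0\mid h=1).$$

Applying (1) with $\delta'=\delta/8$ to the two conditional pools gives an *error test*. For $g\in F$, it estimates $P(h\ne g)$ within $\epsilon$, fails with probability at most $\delta/4$, and makes at most $43\,S(\epsilon,\delta)$ queries in expectation.

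## 3 Positive Result

We start with the standard direction. The learner needs only constant confidence, since its output can be checked.

**Theorem 1.** *Fix a pool, a set of targets, and $r\in[\epsilon,1]$. An $(r,1/6)$-successful learner with at most $n$ expected queries can be transformed into an $(\epsilon,\delta)$-successful sampler with $O(n+rL/\epsilon^2)$ expected queries. Moreover,*

$$S(\epsilon,\delta)=O\big(\min\{N(\epsilon,\delta),\,T(\epsilon,\delta)\}\big).$$

*Proof.* Run the learner and evaluate its output $h$ on $O(L/r)$ random points. Repeat until the empirical error is at most $2r$. By the Chernoff bound, an $h$ with error at most $r$ is rejected with probability at most $\delta/4$, and an $h$ with error above $4r$ is accepted with probability at most $\delta/4$. Thus the expected number of rounds is at most 2, and the accepted $h$ has error at most $4r$ with probability at least $1-\delta/2$.

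Output $P(h=1)$ plus the average of $g-h$ over $O(rL/\epsilon^2)$ fresh random points. If $h$ has error at most $4r$, the summands lie in $[-1,1]$ and have variance at most $4r$. Since $r\ge\epsilon$, Bernstein's inequality gives accuracy $\epsilon$ with probability at least $1-\delta/2$. The cost is as claimed because $L/r\le rL/\epsilon^2$.

Finally, $S(\epsilon,\delta)\le N(\epsilon,\delta)$, since one can output the bias of the learned classifier. $\square$

## 4 Negative Result

We now show that no sampler does much better than Theorem 1. We run the sampler on a pool with random Gaussian weights. Its queries reveal little about the weights, so many weight vectors lead to the same transcript. For most of these vectors, all the targets that remain plausible must have nearly the same weighted sum. Pairing a transcript with a large Gaussian set in this way is familiar from lower bounds for the gap Hamming problem [10]. We use it to place the plausible targets near a few low-dimensional subspaces, where they can be learned.

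### 4.1 A Small Ball Inequality

Suppose a set of vectors has width at most $\sigma$ in a typical Gaussian direction. Sudakov's minoration [11] says that the set is covered by $e^{O(p)}$ balls of radius $\sigma/\sqrt p$. We will only know that the width is small with some tiny probability $e^{-H}$. The next lemma shows that a similar conclusion holds once $O(H)$ dimensions are discarded. Related links between small ball probabilities, volume, and entropy appear in [12, 13]. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^m$.

**Lemma 1.** *Let $v_1,\dots,v_n\in\mathbb R^m$ and $\sigma,H,p>0$. Suppose that*

$$K=\{w:\langle w,v_i-v_j\rangle\le\sigma\text{ for all }i,j\}$$

*satisfies $\gamma(K)\ge e^{-H}$. Then there is an affine subspace $E$ of dimension at most $7H$ such that $\operatorname{dist}(v_i,E)^2\le14\sigma^2/p$ for at least $ne^{-2p}/4$ indices $i$.*

*Proof.* Put $\theta=p/\sigma$ and $\lambda=H/\sigma$. For $y\in\mathbb R^m$, let $\nu_y$ be the distribution on indices with $\nu_y(i)\propto e^{\theta\langle y,v_i\rangle}$. Let $a(y)$ and $\Sigma(y)$ be the mean and covariance of $v_i$ under $\nu_y$. Define

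$$\psi(y)=\frac1\theta\ln\Big(\frac1n\sum_i e^{\theta\langle y,v_i\rangle}\Big),\qquad\Phi(y)=\psi(y)+\psi(-y).$$

The function $\Phi$ is smooth, convex, and even, with $\Phi(0)=0$. Hence $\Phi\ge0$ and $\langle y,\nabla\Phi(y)\rangle\ge0$. Also,

$$\nabla\Phi(y)=a(y)-a(-y),\qquad\nabla^2\Phi(y)\succeq\theta\,\Sigma(y).$$

For $s>0$, the map $\Psi_s(y)=y+s\nabla\Phi(y)$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^m$. Let $G=\Psi_\lambda^{-1}(K)$. The vector $\nabla\Phi(y)$ is a convex combination of the differences $v_i-v_j$. Therefore, for $y\in G$,

$$\langle y,\nabla\Phi(y)\rangle+\lambda\|\nabla\Phi(y)\|^2=\langle\Psi_\lambda(y),\nabla\Phi(y)\rangle\le\sigma,\tag{2}$$

and so

$$\|\Psi_{2\lambda}(y)\|^2-\|\Psi_\lambda(y)\|^2=2\lambda\langle y,\nabla\Phi(y)\rangle+3\lambda^2\|\nabla\Phi(y)\|^2\le3H.$$

Let $\varphi$ be the density of $\gamma$, and put $J_s=\det(I+s\nabla^2\Phi)$. Changing variables gives

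$$\int_G\varphi(\Psi_\lambda)\,J_\lambda\,dy=\gamma(K)\ge e^{-H}$$

and

$$\int_G\varphi(\Psi_\lambda)\,J_{2\lambda}\,dy\le e^{3H/2}\int_G\varphi(\Psi_{2\lambda})\,J_{2\lambda}\,dy\le e^{3H/2}.$$

Thus some $y\in G$ satisfies $J_{2\lambda}(y)/J_\lambda(y)\le e^{5H/2}$. Fix this $y$.

The function $t\mapsto\ln\frac{1+2t}{1+t}$ is increasing and concave on $[0,\infty)$, so it is at least $\ln(3/2)\min\{1,t\}$. The eigenvalues $\kappa_j$ of $\Sigma(y)$ therefore satisfy

$$\sum_j\min\{1,\lambda\theta\kappa_j\}\le\frac{5H}{2\ln(3/2)}\le7H.$$

At most $7H$ of them exceed $1/(\lambda\theta)$, and the others sum to at most $7H/(\lambda\theta)=7\sigma^2/p$. Let $E$ pass through $a(y)$ along the eigenvectors of the large eigenvalues. By Markov's inequality, the set $Y=\{i:\operatorname{dist}(v_i,E)^2\le14\sigma^2/p\}$ has $\nu_y(Y)\ge1/2$.

It remains to compare $\nu_y$ with the uniform distribution $\nu_0$. By (2),

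$$\mathrm{KL}(\nu_y\|\nu_0)+\mathrm{KL}(\nu_{-y}\|\nu_0)=\theta\big(\langle y,\nabla\Phi(y)\rangle-\Phi(y)\big)\le p.$$

The data processing inequality gives $p\ge\frac12\ln(n/|Y|)-\ln2$, which is the claim. $\square$

### 4.2 Labeling a Finite Sample

We will twice need to select among candidates by validation. The following lemma is a standard penalized selection bound in the style of [14].

**Lemma 2.** *Let $Z_j$ be finitely many binomial random variables with means $e_j$. Let $c_j\ge0$, and let $\mu$ be a positive probability vector. If $\hat\jmath$ minimizes $Z_j+c_j+\ln(1/\mu_j)$, then for every $j$,*

$$\mathbb E\big[e_{\hat\jmath}/2+c_{\hat\jmath}\big]\le e_j+c_j+\ln(1/\mu_j).$$

*Proof.* We have $\mathbb E\exp(-Z_j)\le\exp(-e_j/2)$, so $\mathbb E\sum_j\mu_j\exp(e_j/2-Z_j)\le1$. Keeping only the term $\hat\jmath$ and applying Jensen's inequality gives $\mathbb E[e_{\hat\jmath}/2]\le\mathbb E[Z_{\hat\jmath}+\ln(1/\mu_{\hat\jmath})]$. Add $\mathbb Ec_{\hat\jmath}$ and use the minimality of $\hat\jmath$. $\square$

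The next lemma is the core of the reduction. Its algorithm is outlined in Figure 1.

```
LabelSample(x_1, ..., x_m)
1. draw weights w, estimate the w-weighted sum of the labels
   with the sampler, and record the transcript
2. cover the plausible label vectors by neighborhoods of
   affine subspaces E_1, ..., E_M
3. query a random set R; for each j, fit E_j by least squares
   and set aside the high-leverage indices B_j
4. query a random set R' and use it to select j
5. query B_j, and round the j-th fit outside R and B_j
```

**Fig. 1.** Using a sampler to label a sample.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $m\ge C_1$ and $p\ge\ln m$, and suppose $S(\epsilon,e^{-8p})\le m/C_1$. Then for all $x_1,\dots,x_m\in\mathcal X$ there is an algorithm that, for every $f\in F$, predicts the vector $(f(x_i))_{i\le m}$ with $O(\epsilon^2m^2/p+p)$ mistakes in expectation, while querying at most $m/4$ of its coordinates in expectation.*

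*Proof.* Let $V\subseteq\{0,1\}^m$ be the set of label vectors given by $F$, and let $v\in V$ be the true one. We may assume $C_1\ge40$.

*Running the sampler.* Draw $w$ from $\gamma$ conditioned on $\|w\|_1\le2m$. By Markov's inequality, the conditioning event has probability at least $1/2$. Round each $w_i$ toward zero to a multiple of $\epsilon$. After normalization, the positive and negative parts of the rounded vector define two pools; a part that vanishes is skipped.

Run an optimal $(\epsilon,e^{-8p})$-successful sampler on each pool, answering a query to a point by querying the first index that holds it. This gives an estimate $\hat s$ with

$$\mathbb P\big(|\hat s-\langle w,v\rangle|>3\epsilon m\big)\le2e^{-8p}.\tag{3}$$

The set $A$ of queried indices satisfies $\mathbb E|A|\le2m/C_1$.

Call $\tau=(A,v|_A)$ the transcript. Let $\Omega_\tau$ be the set of outcomes of $w$ and of the samplers' coins that produce $\tau$. A run depends on the target only through the queried labels. Hence $\Omega_\tau$, and the value of $\hat s$ at each of its outcomes, are the same for all targets consistent with $\tau$. In particular, the algorithm can compute

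$$H_\tau=\ln\big(3/\mathbb P(\Omega_\tau)\big).$$

For fixed $v$, the set $A$ determines $\tau$, so $\mathbb EH_\tau-\ln3$ is the entropy of $A$. Let $h_2$ be the binary entropy function in nats. Subadditivity and concavity give

$$\mathbb EH_\tau\le\ln3+m\,h_2(2/C_1).\tag{4}$$

*Covering the plausible targets.* Put $\alpha=e^{-2p}/4$ and $n=\lceil m^3/\alpha\rceil$. Let $V_\tau$ consist of those $u\in V$ that are consistent with $\tau$ and satisfy

$$\mathbb P\big(|\hat s-\langle w,u\rangle|>3\epsilon m\ \big|\ \Omega_\tau\big)\le\frac1{4n}.$$

By (3) and Markov's inequality,

$$\mathbb P(v\notin V_\tau)\le8ne^{-8p}\le40m^3e^{-6p}\le1/m.\tag{5}$$

Take any $u_1,\dots,u_n\in V_\tau$. Given $\Omega_\tau$, with probability at least $3/4$ all the numbers $\langle w,u_i\rangle$ are within $3\epsilon m$ of $\hat s$. The law of $w$ has density at most 2 with respect to $\gamma$. So Lemma 1 applies to $u_1,\dots,u_n$ with $\sigma=6\epsilon m$ and $H=H_\tau$.

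Put $D=7H_\tau$ and $k=14\sigma^2/p$. Call a set of the form

$$\{u\in\{0,1\}^m:\operatorname{dist}(u,E)^2\le k\},\qquad E\text{ affine},\ \dim E\le D,$$

a *tube*. We have shown that any sequence of $n$ elements of $V_\tau$ has at least $\alpha n$ terms in one tube.

We claim that every nonempty $U\subseteq V_\tau$ has at least an $\alpha/8$ fraction of its elements in one tube. Each tube is defined by a quadratic inequality, and the quadratic polynomials on $\{0,1\}^m$ form a space of dimension at most $m^2$. By Sauer's lemma there are at most $2^{m^3}$ tubes. Suppose the claim fails, and draw $n$ independent uniform elements of $U$. A given tube contains at least $\alpha n$ of them with probability at most $(e/8)^{\alpha n}\le e^{-m^3}$. By the union bound, with positive probability no tube does, which is a contradiction.

Since $|V_\tau|\le2^m$, removing tubes greedily covers $V_\tau$ with $M\le\lceil8m/\alpha\rceil$ tubes. Thus $\ln M\le4p$. Let $E_1,\dots,E_M$ be their subspaces. If $V_\tau$ is empty, the algorithm stops with an arbitrary output.

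*Fitting.* Condition on $\tau$, and suppose $v\in V_\tau$. Query a set $R$ that contains each index independently with probability $\rho=1/32$.

Fix $j$. For a set $Q$ of indices, consider the least squares fit of $v|_Q$ by $E_j|_Q$. Let $z^Q$ be its residual. Let $t_i^Q$ be the leverage of $i\in Q$, that is, the $i$-th diagonal entry of the orthogonal projection onto the direction space of $E_j|_Q$. The leverages do not depend on $v$, and

$$\sum_{i\in Q}t_i^Q\le D,\qquad\|z^Q\|^2\le\operatorname{dist}(v,E_j)^2.\tag{6}$$

Let $\hat v\in E_j$ be a least squares fit on $R$. For $i\notin R$,

$$z_i^{R\cup\{i\}}=\big(1-t_i^{R\cup\{i\}}\big)(v_i-\hat v_i).\tag{7}$$

Indeed, the left side is an affine function of $v_i$ with the stated slope, and it vanishes at $v_i=\hat v_i$. This identity also underlies the leave-one-out analysis in [15].

Let $B_j=\{i\notin R:t_i^{R\cup\{i\}}>1/2\}$. Let $W_j$ be the set of indices outside $R\cup B_j$ at which rounding $\hat v_i$ to $\{0,1\}$ gives the wrong label. By (7), each $i\in W_j$ has $|z_i^{R\cup\{i\}}|\ge1/4$. For any function $\Gamma$,

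$$\mathbb E\sum_{i\notin R}\Gamma(R\cup\{i\},i)=\frac{1-\rho}\rho\,\mathbb E\sum_{i\in R}\Gamma(R,i).$$

Together with (6), this shows that for an index $j$ whose tube contains $v$,

$$\mathbb E|B_j|\le2D/\rho,\qquad\mathbb E|W_j|\le16k/\rho.\tag{8}$$

*Selecting.* Query an independent copy $R'$ of $R$. Given $R$, the counts $Z_j=|W_j\cap R'|$ are observable and binomial with means $\rho|W_j|$. Put $k'=k+4p$, and apply Lemma 2 with uniform $\mu$ and $c_j=\rho k'|B_j|/D$. Averaging over $R$ and using (8), we get

$$\mathbb E\big[\rho|W_{\hat\jmath}|/2+\rho k'|B_{\hat\jmath}|/D\big]\le16k+2k'+4p\le18k'.$$

Query $B_{\hat\jmath}$, and output the known labels on $R\cup B_{\hat\jmath}$ and the rounded fit elsewhere.

Now average over $\tau$. By (5), the event $v\notin V_\tau$ contributes at most 1 to the expected numbers of mistakes and of queried coordinates. So the expected number of mistakes is at most $36k'/\rho+1=O(\epsilon^2m^2/p+p)$. The expected number of queried coordinates is at most

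$$2m/C_1+2\rho m+(126/\rho)\,\mathbb EH_\tau+1.$$

By (4), this is at most $m/4$ when $C_1$ is large enough. $\square$

### 4.3 Lower Bound for the Realizable Case

An *$(m,r)$-partial learner* receives $m$ independent examples from a pool $P$, labeled by some $f\in F$. It outputs a function $h$ from the pool to $\{0,1,\bot\}$, where $\bot$ means abstention. We require, for all $P$ and $f$,

$$\mathbb E\,P(h=\bot)\le1/4,\qquad\mathbb E\,P(h=1-f)\le r.$$

We obtain one from Lemma 3 by the leave-one-out argument of [16].

**Lemma 4.** *If $S(\epsilon,\delta)\le q$, then there is an $(m,r)$-partial learner with $m=O(q\ell)$ and $r=O(\epsilon^2q/L+L/q)$.*

*Proof.* We may assume $L\le q\le L/\epsilon^2$, since otherwise $r=1$ is allowed. Put $p=C_2(L+\ell)$ and $m=\lceil74C_1qp/L\rceil$, where $C_2\ge1$ is a constant. Then $m\ge C_1$, and (1) gives $S(\epsilon,e^{-8p})\le m/C_1$. Also $\ln m\le\ln(75C_1)+\ln p+2\ell\le p$ if $C_2$ is large enough. Thus Lemma 3 applies.

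Draw a uniform position $i\in\{1,\dots,m\}$. To define $h(x)$, insert $x$ at position $i$ among the first $m-1$ examples, and run the algorithm of Lemma 3 on this sequence. Abstain if it queries coordinate $i$. Otherwise output its prediction for that coordinate.

For $x\sim P$, the sequence is iid and independent of $i$. So the probability of abstaining is at most $1/4$, and the probability of a wrong prediction is $O(\epsilon^2m/p+p/m)=O(\epsilon^2q/L+L/q)$. $\square$

A partial learner becomes a learner when it is applied repeatedly to the points on which it abstained, as in [17]. To cover non-realizable targets at the same time, we try all corrections of the labels and validate the results, an idea used for passive learning in [18].

**Lemma 5.** *Given an $(m,r)$-partial learner and $\beta\ge0$, every pool has a learner that makes $O(m\ell)$ queries and has expected error $O(r+\epsilon+\beta\ell^2)$ on each target within $\beta$ of $F$.*

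*Proof.* Let $g$ be the target, and fix $f\in F$ with $P(f\ne g)\le\beta$. We run $\lceil\log_2(1/\epsilon)\rceil$ rounds and maintain the set $B$ of unclassified points, stopping early if it becomes empty. Initially $B$ is the whole pool. In a round, put

$$P'=P(\cdot\mid B),\qquad\beta'=\beta/P(B),\qquad r'=r+(1+\ell)\beta'+2\epsilon.$$

Note that $P'(f\ne g)\le\beta'$.

Query $m$ points drawn from $P'$, and fix the partial learner's coins. For each $z\in\{0,1\}^m$, let $h_z$ be its output after the labels marked by $z$ are flipped. If the resulting labels are inconsistent with $F$, let $h_z\equiv\bot$. Put $\mu_z=\epsilon^{|z|}(1-\epsilon)^{m-|z|}$. The vector $z^*$ that marks the sample points where $f\ne g$ satisfies

$$\mathbb EP'(h_{z^*}=\bot)\le\tfrac14,\qquad\mathbb EP'(h_{z^*}=1-g)\le r+\beta',\qquad\mathbb E\ln(1/\mu_{z^*})\le m(\beta'\ell+2\epsilon).$$

Query $m$ further points drawn from $P'$, and let $Z_z$ count those on which $h_z=1-g$. Select $h$ by Lemma 2 with $c_z=4mr'P'(h_z=\bot)$. Comparing with $z^*$ and dividing by $m$ gives

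$$\mathbb E\big[\tfrac12P'(h=1-g)+4r'P'(h=\bot)\big]\le2r'.$$

Classify the points of $B$ on which $h\ne\bot$, and remove them from $B$.

In expectation, the round at least halves $P(B)$ and adds error at most

$$4r'P(B)=4(r+2\epsilon)P(B)+4(1+\ell)\beta.$$

After the last round $\mathbb EP(B)\le\epsilon$, and the remaining points are labeled arbitrarily. Summing over the rounds proves the claim. $\square$

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for every class $F$ and all $\epsilon\le1/8$ and $\delta\le1/6$,*

$$S(\epsilon,\delta)\ \ge\ \frac{\min\{N(C\epsilon,\delta),\,T(\epsilon,\delta)\}}{C\ln^2(1/\epsilon)}.$$

*Proof.* Write $S=S(\epsilon,\delta)$, and first take $q=S+L/\epsilon$. Then $L/q\le\epsilon\le\epsilon^2q/L$. Lemmas 4 and 5, with $\beta=0$, give a learner with $O(q\ell^2)$ queries and expected error $O(\epsilon^2q/L)$. By Markov's inequality, $N(r,1/6)=O(q\ell^2)$ for some $r\in[\epsilon,1]$ with $r=O(\epsilon^2q/L)$. Hence

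$$T(\epsilon,\delta)=O\big(\ell^2(S+L/\epsilon)\big).\tag{9}$$

This proves the theorem when $S\ge L/\epsilon$.

Suppose now that $S<L/\epsilon$. We claim that there is an $(O(S\ell),O(\epsilon))$-partial learner.

If $S\ge1/(300\epsilon)$, put $L'=\max\{\ln6,\epsilon S\}\le L$. Then $S(\epsilon,e^{-L'})\le S$ and $\epsilon^2S/L'+L'/S=O(\epsilon)$. The claim follows from Lemma 4 with $e^{-L'}$ in place of $\delta$.

If $S<1/(300\epsilon)$, put $s=\lceil129S\rceil\le131S<1/(2\epsilon)$. Following [9], a *star* of size $s$ consists of points $x_1,\dots,x_s$ and functions $f_0,\dots,f_s\in F$ such that, among these points, $f_i$ differs from $f_0$ exactly at $x_i$. Suppose such a star exists, and run the error test for $h=f_0$ on the uniform pool over its points. On target $f_0$, some $x_i$ is queried with probability at most $43S/s\le1/3$, and the estimate is at most $\epsilon$ with probability at least $5/6$. On target $f_i$, the estimate is then at most $\epsilon$ with probability at least $1/2$. This is impossible, because the true error is $1/s>2\epsilon$.

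So $F$ has no star of size $s$. In any sample labeled by a function in $F$, the points whose labels are not determined by $F$ and the other labels form a star. Consider the rule that predicts a label when the examples determine it and abstains otherwise. It never errs, and by exchangeability it abstains with probability at most $s/(4s+1)$ after $4s$ examples. This proves the claim.

By Lemma 5 and Markov's inequality, we now have a $(C_3\epsilon,1/6)$-successful learner with $O(S\ell^2)$ queries, for an absolute constant $C_3$. Run it, apply the error test to its output, and repeat until the estimate is at most $(C_3+1)\epsilon$. The expected number of rounds is at most 2, so the probability that any test fails is at most $\delta/2$. If none fails, the accepted classifier has error at most $(C_3+2)\epsilon$. Therefore $N((C_3+2)\epsilon,\delta)=O(S\ell^2)$. $\square$

For example, let $F$ consist of the indicators of sets of at most $d$ points in an infinite domain. For small $r$ and every $\delta\le1/6$, the complexity $N(r,\delta)$ is of order $d/r$ up to a factor $\ln(1/r)$. The upper bound comes from querying an $r$-net, and the lower bound from hiding one positive point in each of $d$ blocks of size $\Theta(1/r)$. Up to powers of $\ell$, Theorems 1 and 2 give, for small $\epsilon$,

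$$S(\epsilon,\delta)\approx\min\Big\{\frac L{\epsilon^2},\ \frac{\sqrt{dL}}\epsilon,\ \frac d\epsilon\Big\}.$$

The square root in the middle term reflects a general exchange rate between confidence and accuracy.

**Corollary 1.** *Let $\epsilon'=\epsilon/\sqrt L$. For every class, $S(\epsilon,\delta)+L/\epsilon$ and $S(\epsilon',1/6)+L/\epsilon$ are within a factor $O(\ln^2(1/\epsilon'))$ of each other.*

*Proof.* By Theorem 1, inequality (9), and $T(\epsilon,\delta)\ge L/\epsilon$, the first quantity is within this factor of $T(\epsilon,\delta)$. Since $1/\epsilon'\le L/\epsilon$, the second is likewise within this factor of $T(\epsilon',1/6)+L/\epsilon$. By definition, $T(\epsilon',1/6)\le2T(\epsilon,\delta)$. Replacing $r$ by $\max\{r,\epsilon\}$ gives $T(\epsilon,\delta)\le T(\epsilon',1/6)+L/\epsilon$. $\square$

Theorem 2 needs the sampler to work for all pools. On one fixed uniform pool, the balanced functions are hard to learn, but their bias is known in advance.

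It also needs queries to stay inside the pool. Let $\mathcal X$ be the set of all boolean functions on $\{0,1\}^d$, and let $F$ consist of the evaluations $f_z(x)=x(z)$. For any pool, each binary digit of the bias of $f_z$ is a boolean function of $z$, and hence the label of some point of $\mathcal X$. So $O(\ell)$ unrestricted queries estimate the bias. Yet learning to a small constant error on the uniform pool of coordinate functions takes $\Omega(d)$ queries.

### 4.4 Non-realizable Targets

Finally, we consider the deterministic targets within $\beta$ of $F$ studied in [2]. For sampling, the cost of the class and the cost of non-realizability add.

**Theorem 3.** *Let $\mathcal X$ be infinite, let $8\epsilon\le\beta\le1$, and put $q=S(\epsilon,\delta)+\beta L/\epsilon^2$. Then $S_\beta(\epsilon,\delta)=\Omega(q)$ and $S_\beta(\epsilon,\delta)=O(q\ln^2(1/\epsilon))$.*

*Proof.* Since $q\ge L/\epsilon$, Lemmas 4 and 5 give a learner with $O(q\ell^2)$ queries and expected error $O(\epsilon^2q/L+\beta\ell^2)$ on all targets within $\beta$ of $F$. Markov's inequality and Theorem 1 give the upper bound.

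Clearly $S_\beta\ge S$, so it remains to show $S_\beta=\Omega(\beta L/\epsilon^2)$. We use a coin argument, as in [1, 2]. Any $f\in F$ is constant on an infinite set, and by symmetry we may assume that it is 0 there. Take the uniform pool on $M$ of these points. Draw their labels independently, either all with mean $b_0=\beta/2$ or all with mean $b_1=\beta/2+3\epsilon$.

Except with probability exponentially small in $M$, the bias differs from the mean by less than $\epsilon/2$, and the target is then within $\beta$ of $f$. So for large $M$, a successful sampler distinguishes the two cases with error probability at most $2\delta$. It queries at most $S_\beta+o(1)$ distinct points in expectation. Writing $\mathrm{kl}$ for the binary relative entropy, the chain rule gives

$$(S_\beta+o(1))\,\mathrm{kl}(b_0,b_1)\ge\mathrm{kl}(1-2\delta,2\delta)=\Omega(L).$$

Since $\mathrm{kl}(b_0,b_1)\le9\epsilon^2/(b_1(1-b_1))\le144\epsilon^2/\beta$, the claim follows. $\square$

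## 5 Conclusions

For every class of boolean functions, a sampler that works on all pools can be replaced, at a small cost, by an active learner followed by ordinary Monte Carlo estimation. The cost of this replacement does not depend on the confidence level. This determines the sample complexity of adaptive sampling, in both the realizable and the non-realizable case, in terms of the realizable label complexity of active learning.

We do not know whether the factor $\ln^2(1/\epsilon)$ can be replaced by a constant. One logarithm comes from amplifying the confidence in Lemma 4, and the other from the rounds in Lemma 5. The reduction is also computationally inefficient, and it is open when an efficient sampler yields an efficient learner.
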